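# When an LWF Chain Graph Has an AMP Translation: Knots, Anterial Graphs and Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain graph can be read under the Lauritzen-Wermuth-Frydenberg (LWF), the Andersson-Madigan-Perlman (AMP) or the multivariate regression (MVR) interpretation. Sonntag and Peña tabulated necessary and sufficient conditions for translating a chain graph from one interpretation into another, and left the translation from LWF to AMP open. We settle this case. An LWF chain graph has an AMP translation iff each of its complexes has a single inner node and it contains no *knot*, a configuration defined by its unshielded triples.

We prove the result in a more general form, for all maximal anterial graphs. It therefore also covers the models of LWF and MVR chain graphs with latent and selection variables. In the opposite direction we characterize the AMP chain graphs whose models can be obtained, using such variables, from an LWF chain graph or from a directed acyclic graph. The AMP chain graph itself is fully observed throughout.

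**Keywords:** Chain graphs, Markov equivalence, LWF interpretation, AMP interpretation, anterial graphs, latent variables.

## 1. Introduction

Chain graphs (CGs) generalize directed acyclic graphs (DAGs) by allowing symmetric edges next to the directed ones. The LWF, AMP and MVR interpretations read the symmetric edges differently, and so give three overlapping families of independence models. To know how the families overlap we must know when a CG can be *translated*, i.e. when some CG in another interpretation represents exactly the same model.

Andersson, Madigan and Perlman [1] showed that an AMP CG has an LWF translation iff it contains no biflag. For the reverse direction they found a condition that is necessary but not sufficient. Sonntag and Peña [14] solved the four directions that involve MVR CGs and posed the direction from LWF to AMP as an open problem. We know of no later solution.

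Related work has dealt with larger classes of graphs. Sadeghi studied translations between subclasses of maximal ancestral graphs (MAGs) [12], and introduced anterial graphs to describe LWF CGs after marginalization and conditioning [13]. Meek and Sadeghi [8] recently characterized Markov equivalence in a class that contains the maximal anterial graphs. These results do not cover AMP separation. Lauritzen and Sadeghi [5] placed all these separation criteria in a common framework, which we use below.

Our contributions are the following:

- A necessary and sufficient condition for a maximal anterial graph to have an AMP translation. For LWF CGs this solves the open problem.
- A family of examples showing that, for LWF CGs, the condition cannot be tested on a bounded number of components at a time.
- A necessary and sufficient condition for the model of an AMP CG to arise from an LWF CG with latent and selection variables.
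- The corresponding conditions for DAGs with latent variables, with and without selection.

Section 2 fixes the notation. Section 3 treats translations into the AMP interpretation and Section 4 translations out of it. Section 5 concludes. The proofs for Sections 3 and 4 are in Appendices A and B.

## 2. Notation

Graphs are simple, have a finite node set $V$, and may have directed ($\to$), undirected ($-$) and bidirected ($\leftrightarrow$) edges. We write $x\circ\!\!\to y$ for an edge with an arrowhead at $y$, $pa_G(y)$ for the parents of $y$, and $G[X]$ for the subgraph induced by $X$. A *route* may repeat nodes, whereas a *path* may not.

A path is *anterior* if each of its edges is undirected or directed forwards. The set $ant_G(X)$ consists of $X$ and all nodes with an anterior path to $X$. A graph is *anterial* if no edge has an arrowhead at a node that is anterior to the other end of the edge. In such a graph, shortest anterior paths are chordless. LWF CGs and AMP CGs have directed and undirected edges, MVR CGs have directed and bidirected edges, and none of them has a semi-directed cycle. The *components* of a CG are the connected components formed by its non-directed edges.

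A *section* of a route is a maximal undirected subroute, possibly a single node. It is a *collider section* if the edges on both sides have arrowheads at it. In an anterial graph a route is *$Z$-open* if its collider sections meet $Z$ and its other sections avoid $Z$.

A graph designated as an AMP CG is read differently. An occurrence of $y$ on a route is *head-no-tail* if it has the form $\to y\leftarrow$, $\to y\,-$ or $-\,y\leftarrow$. The route is $Z$-open if these occurrences are in $Z$ and all others are outside $Z$.

In both cases $X\perp Y\mid Z$ holds if no $Z$-open route joins $X$ and $Y$, and $I(G)$ is the set of these statements. This agrees with the usual criteria [5, Section 3]. A graph is *maximal* if every non-adjacent pair is separated by some set. All CGs are maximal, and LWF CGs and MVR CGs are anterial graphs. A MAG is a maximal anterial graph in which no node meets both an arrowhead and an undirected edge.

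If $F$ has node set $V\cup L\cup S$, then *marginalizing* the latent nodes $L$ and *conditioning* on the selection nodes $S$ gives a model over $V$. It contains $X\perp Y\mid Z$ iff $I(F)$ contains $X\perp Y\mid Z\cup S$.

A *triple* $(x,y,z)$ is a chordless path with *centre* $y$ and *ends* $x$ and $z$. We identify it with its reverse. In an anterial graph it is a *collider triple* if both edges have arrowheads at $y$. In an AMP CG it is a collider triple if $y$ is head-no-tail, i.e. if it is a triplex. The *pattern* of a graph consists of its skeleton and its collider triples. Two AMP CGs are Markov equivalent iff they have the same pattern [1].

A *collider path* is a chordless path with at least one inner node, all of whose triples are collider triples. This notion depends only on the pattern. A *collider route* in an anterial graph is a route $u\circ\!\!\to y_1\cdots y_r\leftarrow\!\!\circ\, v$, with $r\ge1$, in which the edges between consecutive $y_j$ are undirected or bidirected. A *complex* in an LWF CG is a chordless path $u\to y_1-\cdots-y_r\leftarrow v$.

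As an illustration, consider $a\to b-c\leftarrow d$. As an AMP CG it has two collider triples and is a collider path. As an LWF CG it has no collider triple, but it is a complex and hence a collider route.

## 3. Translations into the AMP interpretation

Two things can prevent a translation. The graph may express a dependence that its pattern does not account for, or no AMP CG may have its pattern. We define one obstruction for each.

**Definition 1. Irreducible route.** A collider route between distinct non-adjacent nodes $u$ and $v$ is *irreducible* if the subgraph induced by its nodes contains no collider path between $u$ and $v$.

**Definition 2. Tangle and knot.** Given a pattern and $X\subseteq V$, let $\Delta(X)$ be the digraph on $X$ with the following *links*:

1. $x\Rightarrow y$, if $x,y\in X$ and $(x,y,z)$ is a collider triple for some $z\in V$;
2. $y\Rightarrow x$, if $x,y\in X$ and $(x,y,z)$ is a non-collider triple for some $z\in X$.

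A non-empty set $X$ is a *tangle* if $\Delta(X)$ is strongly connected. A *knot* is a tangle that contains all three nodes of a collider triple.

Note that $z$ ranges over $V$ in the first rule but over $X$ in the second. Every single node is a tangle.

**Theorem 1.** *Let $G$ be a maximal anterial graph. There is an AMP CG $H$ with $I(H)=I(G)$ iff $G$ contains neither an irreducible route nor a knot. In that case Algorithm 1 returns such an $H$, and its components are the maximal tangles of $G$. Every component of any other AMP translation is a union of maximal tangles.*

**Corollary 2.** *An LWF CG has an AMP translation iff each of its complexes has exactly one inner node and it contains no knot. An MVR CG has an AMP translation iff it contains no knot.*

The first statement supplies the missing entry of Table 1.

| From \ To | LWF | AMP | MVR |
|---|---|---|---|
| LWF | – | **Every complex has one inner node, and there is no knot** | Every component has a chordal moral closure [14] |
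| AMP | No biflag [1] | – | Every component of $G'$ is complete [14] |
| MVR | $G'$ is a DAG [14] | Every component of $G'$ is complete [14] | – |

*Table 1: Necessary and sufficient conditions for translating a CG $G$. Here $G'$ is a maximally oriented CG equivalent to $G$, i.e. one with a minimal set of non-directed edges.*

> **Input:** A pattern on $V$.
> **Output:** A knot, or an AMP CG with this pattern.
>
> 1. Set $R=V$.
> 2. Choose a strongly connected component $Y$ of $\Delta(R)$ that no link leaves.
> 3. If $Y$ contains a collider triple, return the knot $Y$.
> 4. Make the edges inside $Y$ undirected, and direct the edges between $R\setminus Y$ and $Y$ towards $Y$.
> 5. Remove $Y$ from $R$. If $R\ne\emptyset$ go to line 2, and otherwise return the graph.

*Algorithm 1: Construction of the candidate translation.*

With $n$ nodes and $m$ edges the algorithm takes $O(n(n+m))$ time. For this it suffices to count the triples that support each link, since each of the $O(nm)$ triples is discarded only once. Suppose that it returns a graph $H$ for a maximal anterial graph $G$. By Lemma 10, we can then decide whether $I(H)=I(G)$ by testing one separation in $G$ for each non-adjacent pair. Hence the whole condition in Theorem 1 can be checked in polynomial time.

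Some of the ingredients have precedents. Removing a terminal set at each step follows Dor and Tarsi's algorithm for DAGs [3]. Peña's orientation rules [9] also construct an AMP CG from a pattern that is known to have one, and the undirected edges common to an AMP equivalence class were studied in [2, 14]. Collider routes are related to the minimal collider paths of [15] and the minimal inducing walks of [8]. What is new is the description of the obstructions and the proof that there are no others.

To see the definitions at work, consider the LWF CG
$$v_1-v_2-v_3,\qquad a\to v_1,\ a\to v_2,\ a\to v_3,\qquad b\to v_1,\ b\to v_3. \tag{1}$$
Its collider triples are $(a,v_1,b)$ and $(a,v_3,b)$. Its maximal tangles are $\{a\}$ and $\{b,v_1,v_2,v_3\}$, and neither is a knot. The translation has the undirected cycle $b-v_1-v_2-v_3-b$ and keeps the edges out of $a$.

Every AMP translation of (1) contains the flag $a\to v_1-b$. The LWF and AMP interpretations agree on CGs without flags [1, 11], but this example shows that such CGs do not account for all the shared models.

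Copies of (1) can obstruct each other. For a directed graph $D$ without loops, let $G_D$ be the LWF CG that has the nodes of $D$ and, for each edge $a\to b$ of $D$, a copy of (1) with three new nodes. The edges of $D$ themselves are not included.

**Proposition 3.** *$G_D$ has an AMP translation iff $D$ is acyclic.*

If $D$ is a directed cycle of length $k$, then $G_D$ has no translation. Yet any $k-1$ of its components, together with their ancestors, induce a translatable CG. By contrast, the conditions for LWF to MVR and for AMP to LWF can be tested on one component and its parents at a time.

## 4. Translations from the AMP interpretation

We now start from an AMP CG and allow the target to have hidden variables. The following construction extends the conversion of flags into immoralities that underlies the translation from AMP to LWF in [1].

**Definition 3. Marked graph.** The *marked graph* $H^*$ of an AMP CG $H$ is obtained by keeping the directed edges and giving each undirected edge $y-z$ an arrowhead at $y$ iff $pa_H(y)\not\subseteq pa_H(z)$. The rule is applied to both ends of the edge.

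**Theorem 4.** *For an AMP CG $H$ the following are equivalent:*

1. *$I(H)$ arises from an LWF CG by marginalization.*
2. *$I(H)$ arises from an LWF CG by marginalization and conditioning.*
3. *$I(H)=I(G)$ for some maximal anterial graph $G$.*
4. *For no component $\tau$ of $H$ does $H^*[\tau]$ contain a collider route between distinct non-adjacent nodes.*

*When they hold, $I(H)=I(H^*)$.*

Every AMP CG $H$ is equivalent to one whose components are the maximal tangles of $H$, namely the output of Algorithm 1 (Lemma 6). Such a CG is maximally oriented. There is therefore no loss in assuming this form in the next theorem.

**Theorem 5.** *Let $H$ be an AMP CG whose components are its maximal tangles. Let $A=ant_H(N)$, where $N$ is the union of the non-complete components.*

1. *$I(H)$ arises from a DAG by marginalization and conditioning iff $H[A]$ contains no collider triple.*
2. *$I(H)$ arises from a DAG by marginalization iff $A=\emptyset$. In that case $H$ has an MVR translation.*

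MVR models are marginals of DAG models. Hence latent variables in the target do not change the AMP-to-MVR entry of Table 1.

They do change the AMP-to-LWF entry. Take a chordless undirected cycle on four nodes with a common parent $a$, and attach $y-z\leftarrow b$ at a node $y$ of the cycle. This AMP CG has the biflag $a\to y-z\leftarrow b$, so it has no LWF translation. It does not arise from a DAG either, by Theorem 5. Its marked graph only replaces $y-z$ by $y\leftrightarrow z$, so its model is a marginal of an LWF model.

Hidden variables do not always suffice. Take a component $\{x,e,f,z\}$ in which only $x$ and $z$ are non-adjacent, and add $a\to x$, $a\to e$, $b\to f$ and $b\to z$. The marked graph contains $x\leftrightarrow f\leftrightarrow e\leftrightarrow z$, which violates statement 4 of Theorem 4.

## 5. Summary and conclusion

All six translations between the LWF, AMP and MVR interpretations now have necessary and sufficient graphical conditions. The four that involve the AMP interpretation have also been extended to allow latent and selection variables on the other side. We have not treated AMP CGs that have hidden variables themselves.

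## Appendix A: Lemmas and proofs for Section 3

We use the following published results.

- **(F1)** The models of the graphs above are compositional graphoids [5, Theorem 1], as are those of regular Gaussian distributions. Let $G$ be a maximal anterial graph. A compositional graphoid that contains $x\perp z\mid ant_G(\{x,z\})\setminus\{x,z\}$ for all non-adjacent $x,z$ contains $I(G)$ [5, Theorem 4].
- **(F2)** A graphoid that contains $x\perp z\mid V\setminus\{x,z\}$ for all non-adjacent pairs of an undirected graph contains all separations of that graph (Pearl and Paz; see [4, Theorem 3.7]).
- **(F3)** Let $X\perp Y\mid Z$ hold in an AMP CG, and let $W$ be the closure of $X\cup Y\cup Z$ under taking parents. Keep only the directed edges into $W$ and the components that meet $W$. Then join the ends of each collider path and drop all directions. In the resulting graph $Z$ separates $X$ from $Y$ [1, 6].
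- **(F4)** For an AMP CG $H$, consider the regular Gaussians $\xi=B\xi+\varepsilon$. Here $B$ is supported on the directed edges, and the off-diagonal part of the precision matrix of $\varepsilon$ is supported on the undirected edges. For almost all parameter values the independence model of $\xi$ is $I(H)$ [6].

A *chain* of an AMP CG $H$ is an ordered partition of $V$ into *blocks* $\tau_1,\dots,\tau_k$ such that undirected edges lie within blocks and directed edges point to later blocks. The components, suitably ordered, form a chain. Put $A_i=\tau_1\cup\dots\cup\tau_i$. Two properties are immediate.

- **(P1)** The centre of a collider triple is no earlier than either end, and is later than at least one of them.
- **(P2)** If $(x,y,z)$ is a non-collider triple and $x\to y$ is in $H$, then $y\to z$ is in $H$.

For non-adjacent $z\in\tau_i$ and $x\in A_i$, the *standard statement* is $x\perp z\mid S$, where
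$$S=A_i\setminus\{x,z\}\ \text{ if } x\in\tau_i,\qquad S=A_{i-1}\setminus\{x\}\ \text{ otherwise.}$$

**Proof of Theorem 1.** If a translation exists, Lemma 8 excludes irreducible routes and shows that the translation has the pattern of $G$. Lemma 6 then excludes knots. Conversely, if neither obstruction occurs, Lemma 6 gives an AMP CG $H$ with the pattern of $G$, and Lemmas 9 and 10 give $I(H)=I(G)$. The claims about components follow from Lemma 6. □

**Lemma 6.** *In an AMP CG every tangle lies within one component, and there is no knot. Conversely, given a pattern without knots, Algorithm 1 returns an AMP CG that has this pattern and whose components are the maximal tangles.*

*Proof.* Let $X$ be a tangle of an AMP CG. Order the components into a chain, let $\tau$ be the last one that meets $X$, and put $Y=X\cap\tau$. No link of the first kind leaves $Y$, by (P1). Let $(x,y,z)$ be a non-collider triple in $X$ with $y\in Y$. If $x\notin Y$ then $x\to y$, and so $y\to z$ by (P2), contrary to the choice of $\tau$. Thus no link of $\Delta(X)$ leaves $Y$, and $X=Y$. By (P1), $X$ contains no collider triple.

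Now consider a set $Y$ chosen in line 2. A non-collider triple in $R$ with centre in $Y$ lies in $Y$, because no link leaves $Y$. Hence $\Delta(Y)$ is the restriction of $\Delta(R)$ to $Y$, and $Y$ is a tangle. In particular it is connected in the skeleton. If there is no knot, the algorithm therefore returns an AMP CG whose components are the chosen sets.

Take any triple, and let $Y$ be the first chosen set that meets it. At that moment the triple lies in $R$.

- If it is a collider triple of the input, then its centre is in $Y$, because both ends link to the centre. Some end is outside $Y$, because $Y$ is not a knot. So it is a collider triple of the output.
- If it is a non-collider triple with centre in $Y$, then both its edges become undirected.
- If it is a non-collider triple with centre outside $Y$, then one of its edges is directed away from the centre.

So the pattern is preserved. The components are tangles, and by the first paragraph every tangle lies in one of them. □

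The next lemma is a version, for compositional graphoids, of the equivalence between the block-recursive and global AMP properties in [1].

**Lemma 7.** *Fix a chain of an AMP CG $H$. The standard statements belong to $I(H)$. If a compositional graphoid $M$ contains them, then:*

*(a) $M$ contains $u\perp v\mid V\setminus\{u,v\}$ whenever $u$ and $v$ are neither adjacent nor the ends of a collider path;*

*(b) $I(H)\subseteq M$.*

*Proof.* Consider an $S$-open route for a standard statement. It stays in $A_i$, since otherwise the last block that it visits would contain a head-no-tail node outside $S$. If $x\in\tau_i$, the route has no directed edge, because the tail would lie in $S$. All its nodes are then outside $S$, which is impossible for non-adjacent $x$ and $z$. If $x\notin\tau_i$, the route first enters $\tau_i$ by an edge $w\to t$ with $w\notin S$. Then $w=x$, so $t\ne z$, and $t$ is head-no-tail although $t\notin S$. This proves the first claim.

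The model $M$ contains the following statements. The first follows from (F2), and the second from intersection and composition.

(i) $X\perp Y\mid Z\cup A_{i-1}$, if $X,Y,Z\subseteq\tau_i$ and $Z$ separates $X$ from $Y$ in $H[\tau_i]$.

(ii) $Y\perp U\mid A_{i-1}\setminus U$, if $Y\subseteq\tau_i$, $U\subseteq A_{i-1}$ and no edge joins $U$ to $Y$.

We prove (a) by induction on the number of blocks, writing unions by juxtaposition. Let $\tau$ be the last block and $A=V\setminus\tau$. If $u,v\in\tau$, the statement is standard.

Suppose that $u\in A$ and $v\in\tau$. Let $N$ be the set of undirected neighbours of $v$, and put $T=\tau\setminus Nv$. By assumption $u$ has no child in $Nv$. So (ii) and weak union give $v\perp u\mid N(A\setminus u)$, while (i) gives $v\perp T\mid NA$. Contraction and weak union give the claim.

Suppose that $u,v\in A$. Let $C_u$ and $C_v$ be their sets of children in $\tau$. By assumption these sets are disjoint and no edge joins them. Put $T=\tau\setminus C_uC_v$ and $A'=A\setminus uv$. Induction gives $v\perp u\mid A'$, and (ii) gives $v\perp C_uT\mid A'u$. Hence
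$$v\perp uC_u\mid A'T.$$
Next, (ii) and weak union give $C_v\perp u\mid A'Tv$, and (i) gives $C_v\perp C_u\mid A'Tuv$. Hence
$$C_v\perp uC_u\mid A'Tv.$$
Contracting the two displayed statements gives $vC_v\perp uC_u\mid A'T$, and weak union completes (a).

For (b), let $X\perp Y\mid Z$ hold in $H$ and take $W$ as in (F3). Form $H_W$ from $H[W]$ by adding $x-z$ whenever $x$ and $z$ are joined in $H$ by an undirected path whose inner nodes are outside $W$. The non-empty sets $W_i=W\cap\tau_i$ form a chain of $H_W$.

The standard statements of this chain belong to $M$. For $x\in A_{i-1}\cap W$ and $z\in W_i$, use (ii) with $U=\{x\}\cup(A_{i-1}\setminus W)$. For $x,z\in W_i$, (i) gives $x\perp z\mid A_{i-1}(W_i\setminus xz)$. Since (ii) gives $W_i\perp A_{i-1}\setminus W\mid A_{i-1}\cap W$, weak union and contraction remove $A_{i-1}\setminus W$ from the conditioning set.

Let $\Gamma$ be the undirected graph on $W$ that joins the adjacent pairs of $H_W$ and the ends of its collider paths. By (a) and (F2), $M$ contains all separations of $\Gamma$. Each edge of $\Gamma$ corresponds to a path in the graph of (F3) whose inner nodes are outside $W$. Indeed, if $u\to c-o$ with $c\in W$ and $o\notin W$, then that graph joins $u$ to $o$. Therefore $Z$ separates $X$ from $Y$ in $\Gamma$. □

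**Lemma 8.** *Let $G$ be a maximal anterial graph and $H$ an AMP CG with $I(G)=I(H)$. Then they have the same pattern, and $G$ has no irreducible route.*

*Proof.* In both graphs the non-adjacent pairs are exactly those that can be separated. In both, a set that separates the ends of a triple contains its centre iff the triple is a non-collider. So the patterns agree.

Suppose that $X$ is the node set of an irreducible route between $u$ and $v$. Restrict a chain of $H$ to $X$. The standard statements of $H[X]$ have the form $x\perp z\mid S\cap X$, where $x\perp z\mid S$ is standard for $H$. They hold in $G[X]$, because an $(S\cap X)$-open route in $G[X]$ is $S$-open in $G$. Lemma 7(a), applied to $H[X]$ and $I(G[X])$, now gives $u\perp v\mid X\setminus\{u,v\}$ in $G[X]$.

Take a shortest collider route between $u$ and $v$ in $G[X]$. No inner section consists of $u$ alone or of $v$ alone, since we could cut the route there. As $u$ and $v$ are non-adjacent, every inner section meets $X\setminus\{u,v\}$. The route is then open given this set, a contradiction. □

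**Lemma 9.** *Let $G$ be an anterial graph without irreducible routes, and let $H$ be an AMP CG with the same pattern. Then the standard statements of any chain of $H$ hold in $G$.*

*Proof.* We begin by showing that the centre of a collider triple can be moved.

*Claim.* Let $(p,t_0,q)$ be a collider triple. Let $t_0,\dots,t_r$ be a chordless anterior path in $G$ whose only node in $A_j$ is $t_r$. Then $(p,t_r,q)$ is a collider triple, and hence $p,q\in A_j$ by (P1).

Assume $r\ge1$. The graph $H$ contains $t_r\to t_{r-1}$. An anterior path has no collider triple, so (P2) gives $t_1\to t_0$ in $H$. In $G$ the edge between $t_0$ and $t_1$ has no arrowhead at $t_0$, so $t_1\notin\{p,q\}$. If $p$ were not adjacent to $t_1$, then $(t_1,t_0,p)$ would be a non-collider triple. Then (P2) would give $t_0\to p$ in $H$, contrary to (P1). So $p$ is adjacent to $t_1$.

Their edge has an arrowhead at $t_1$ in $G$, since otherwise $t_0$ would be anterior to $p$. The same holds for $q$. Thus $(p,t_1,q)$ is a collider triple, and the claim follows by induction.

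Now let $x\perp z\mid S$ be standard, with $z\in\tau_i$, and put $B=ant_G(S\cup\{x,z\})$. From a node of $B$ take a shortest anterior path to $S\cup\{x,z\}$, and stop at its first node in $A_i$. The claim gives:

($*$) A collider triple with centre in $B$ has its ends in $A_i$, and its centre can be replaced by a node of $A_i\cap B$.

Suppose that $G$ has an $S$-open route between $x$ and $z$. It lies in $B$, because each of its sections is anterior to an end of the route or to a collider section. Call two nodes of $B$ *joined* if they are adjacent or are the ends of a collider path within $B$. Cutting the route at the nodes of its non-collider sections leaves single edges and collider routes. None of these is irreducible. Hence there is a sequence from $x$ to $z$ in $B\setminus S$ whose consecutive nodes are joined. Take a shortest such sequence.

*Step 1: the sequence lies in $A_i$.* Otherwise it has a stretch $u,w_1,\dots,w_l,v$ with $l\ge1$ in which only $u$ and $v$ belong to $A_i$. By ($*$), consecutive nodes of the stretch are adjacent. By minimality the stretch is a chordless path. The graph $H$ contains $u\to w_1$ and $v\to w_l$, so by (P2) the stretch contains a collider triple. By ($*$) the ends of this triple are $u$ and $v$. Then $u$ and $v$ are joined, contrary to minimality.

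*Step 2: non-adjacent consecutive nodes.* By Step 1, all nodes after $x$ lie in $\tau_i$. Suppose that $v$ follows $u$ and is not adjacent to it. Their collider path can be taken within $A_i\cap B$ by ($*$). Indeed, a single inner node can be replaced, and if there are several then each is an end of a triple of the path.

Let $(w,c,v)$ be the last triple of this path. By (P1), $c\in\tau_i$ and $w\notin\tau_i$. The node $w$ cannot be an inner node, since it would then be the centre of a collider triple with the later end $c$. Hence $w=u=x$ and $x\notin\tau_i$.

*Step 3: the contradiction.* If $x\in\tau_i$, the sequence is just $x,z$, which Step 2 excludes. So $x\notin\tau_i$ and $B=ant_G(A_{i-1}\cup\{z\})$. By Step 2 there is a route within $\tau_i\cap B$ from a node adjacent to $x$ to the node $z$, which is not adjacent to $x$. Hence $H$ contains a collider triple $x\to c-d$ with $c,d\in\tau_i\cap B$.

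As $d\notin A_{i-1}$, the claim shows that $c\notin ant_G(A_{i-1})$. So $c$ is anterior to $z$ in $G$, and a shortest anterior path from $c$ to $z$ avoids $A_{i-1}$. This path is chordless and has no collider triple. If it entered a later block, then by (P2) it could not return to $\tau_i$. It therefore lies in $\tau_i$.

On this path some node $c'$ adjacent to $x$ is followed by a node $d'$ not adjacent to $x$. Then $(x,c',d')$ is a collider triple of $H$, and hence of $G$. So the edge from $c'$ to $d'$ has an arrowhead at $c'$, which is impossible on an anterior path. □

The last lemma works with Gaussians near the identity matrix, a familiar device in the study of Gaussian independence models (see e.g. [7]).

**Lemma 10.** *Let $G$ be an anterial graph and $H$ an AMP CG with the same skeleton. If the standard statements of a chain of $H$ hold in $G$, then $I(G)=I(H)$.*

*Proof.* Lemma 7(b) gives $I(H)\subseteq I(G)$. Moreover $G$ is maximal, since the standard statements separate all non-adjacent pairs.

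Choose a set $S_{xz}\subseteq V\setminus\{x,z\}$ for every non-adjacent pair. A Gaussian with covariance matrix $\Sigma$ satisfies the statements $x\perp z\mid S_{xz}$ iff
$$\Sigma_{xz}-\Sigma_{x,S_{xz}}\,\Sigma_{S_{xz},S_{xz}}^{-1}\,\Sigma_{S_{xz},z}=0\quad\text{for all non-adjacent }x,z.$$
At the identity matrix the differential of the left side is $d\Sigma_{xz}$. By the implicit function theorem, the solutions near the identity form the graph of a function of the diagonal entries and the entries of adjacent pairs.

Let $\mathcal Z_G$ be the solution set for the conditioning sets in (F1), and let $\mathcal Z_H$ be the solution set for the standard statements. By (F1), every member of $\mathcal Z_G$ satisfies all of $I(G)$. Hence $\mathcal Z_G\subseteq\mathcal Z_H$. Near the identity both sets are graphs of functions of the same coordinates, so they coincide there.

By (F4), there are Gaussians with model exactly $I(H)$ arbitrarily close to the identity. They lie in $\mathcal Z_H$, so one of them lies in $\mathcal Z_G$. This gives $I(G)\subseteq I(H)$. □

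**Proof of Corollary 2.** In an LWF or MVR CG the inner nodes of a collider route lie in one component, and each end lies in that component or is a parent of it. Suppose that the ends are distinct and non-adjacent. Then any chord or repeated node gives a shorter collider route with the same ends. So the nodes of the route contain a chordless collider route between these ends.

In an MVR CG this is a collider path, so no route is irreducible. In an LWF CG it is a complex. A complex with one inner node is a collider path, and a complex with more is irreducible. Now apply Theorem 1. □

**Proof of Proposition 3.** Suppose that $D$ has a directed cycle, and let $X$ be the union of the copies of (1) along it. In each copy the set $\{b,v_1,v_2,v_3\}$ is a tangle, and there is a link $a\Rightarrow v_1$. Hence $X$ is a tangle. It contains $(a,v_1,b)$, so it is a knot.

Suppose that $D$ is acyclic. In every copy replace $b\to v_1$ and $b\to v_3$ by undirected edges. The result is an AMP CG with one component for each node of $D$, and it has the pattern of $G_D$. So there is no knot, by Lemma 6. Every complex of $G_D$ has one inner node, because $a$ is a parent of all three new nodes in its copy. Corollary 2 applies. □

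## Appendix B: Proofs for Section 4

We need two more published results.

- **(F5)** A model obtained from an LWF CG by marginalization and conditioning is the model of a maximal anterial graph. Indeed, it is represented by a chain mixed graph [13]. This graph can be made maximal [5, Section 4], and then anterial without losing adjacencies [13], with no change of model.
- **(F6)** The models obtained from DAGs by marginalization and conditioning are those of MAGs. The models obtained by marginalization alone are those of MAGs without undirected edges [10].

A component of an AMP CG contains no collider triple. Lemma 8 therefore gives:

($**$) If $G$ is maximal anterial, $I(G)=I(H)$ and $\tau$ is a component of the AMP CG $H$, then $G[\tau]$ has no collider route between distinct non-adjacent nodes.

**Proof of Theorem 4.** The implication $1\Rightarrow2$ is trivial, and $2\Rightarrow3$ is (F5).

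*$3\Rightarrow4$.* An arrowhead at $y$ on an edge of $H^*[\tau]$ comes from a collider triple $a\to y-z$ of $H$. So it is also present in $G$.

Suppose that statement 4 fails, and take a shortest offending route $\rho$. Consider an inner section with its two neighbours,
$$p\circ\!\!\to y_1-\cdots-y_r\leftarrow\!\!\circ\, q,\qquad r\ge2.$$
The $y_j$ have the same parents in $H$. Hence all edges of $H^*$ between a fixed node and the $y_j$ carry the same marks. By the minimality of $\rho$, both $p,y_1,\dots,y_r$ and $y_1,\dots,y_r,q$ are therefore chordless paths.

Suppose that $G$ contains $y_j\to y_{j+1}$ for some $j<r$, and take the largest such $j$. Put $y_{r+1}=q$. Let $l>j$ be the first index such that $l=r$ or $G$ contains $y_l\leftarrow y_{l+1}$. Then $y_j,\dots,y_{l+1}$ is a collider route of $G[\tau]$ with distinct non-adjacent ends, contrary to ($**$). The opposite orientation is excluded by symmetry.

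Thus every undirected edge of $\rho$ is undirected or bidirected in $G$. So $\rho$ is itself a collider route of $G[\tau]$, again contrary to ($**$).

*$4\Rightarrow1$.* An anterior path of $H^*$ never returns to a component of $H$ that it has left, and within a component the parent sets can only grow along it. Hence $H^*$ is anterial.

Replace each edge $y\leftrightarrow z$ of $H^*$ by $y\leftarrow h\to z$, with a new latent node $h$. This gives an LWF CG $F$. Let $M$ be its marginal model on $V$. Open routes of $H^*$ give open routes of $F$, so $M\subseteq I(H^*)$.

It suffices to show that $M$ contains the standard statements for a chain formed by the components of $H$. Lemmas 7 and 10 then give
$$I(H)\subseteq M\subseteq I(H^*)=I(H).$$

Let $x\perp z\mid S$ be standard, with $z\in\tau_i$. Suppose that $F$ has an $S$-open route between $x$ and $z$, and take a shortest one. It lies in $ant_F(S\cup\{x,z\})$, so its observed nodes are in $A_i$.

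*Case 1: $x\notin\tau_i$.* The route first enters $\tau_i$ by an edge $w\to t$. The node $w$ is not latent, since both children of a latent node lie in the same block. It belongs to a non-collider section, so $w\notin S$ and hence $w=x$. But $t$ is anterior to $z$, so $x\in pa_H(t)\subseteq pa_H(z)$. This is a contradiction.

*Case 2: $x\in\tau_i$.* Every non-collider section is a single node, which is $x$, $z$ or latent. By minimality every inner non-collider section is latent. So the tail of every directed edge on the route is an end of the route or a latent node, and all observed nodes of the route lie in $\tau_i$.

Replace each $y\leftarrow h\to y'$ with $y\ne y'$ by $y\leftrightarrow y'$. Replace each $y\leftarrow h\to y$ by $y\leftrightarrow y''\leftrightarrow y$, where $y''$ is the other child of $h$. The result is a collider route between $x$ and $z$ in $H^*[\tau_i]$, contrary to statement 4. □

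**Proof of Theorem 5.** By (F6) we may work with MAGs.

*Sufficiency.* Suppose that $H[A]$ has no collider triple. Form $G$ by making all edges within $A$ undirected and all undirected edges outside $A$ bidirected. The set $A$ is closed under parents and undirected neighbours. So $G$ is anterial and has no arrowhead in $A$.

A triple with centre in $A$ is a non-collider in both graphs. The components outside $A$ are complete, so no triple with centre outside $A$ has two undirected edges in $H$. Hence the patterns agree.

The inner nodes of a collider route of $G$ lie in one component of $H$ outside $A$. The argument for MVR CGs in Corollary 2 then shows that no route is irreducible. Lemmas 9 and 10 give $I(G)=I(H)$, so $G$ is a MAG. If $A=\emptyset$, it is an MVR CG.

*Necessity.* Let $G$ be a MAG with $I(G)=I(H)$. By Lemma 8 the patterns agree. Let $\tau$ be a non-complete component of $H$. We first show that $G[\tau]$ is undirected.

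Suppose not. Partition the nodes that have an arrowhead in $G[\tau]$ into the classes connected by bidirected edges of $G[\tau]$. These nodes meet no undirected edge. For a class $D$, let $P_D$ be its set of parents in $\tau\setminus D$. By ($**$), $D\cup P_D$ is complete. Each $p\in P_D$ is a parent of every node of $D$, because $p\to d\leftrightarrow d'\to p$ cannot occur in an anterial graph. A directed cycle of classes would therefore give a directed cycle in $G$. So some class $D$ has no child in $\tau\setminus D$.

Every node of $\tau$ adjacent to this class lies in the complete set $D\cup P_D$. Thus no triple within $\tau$ has its centre in $D$. Moreover, a collider triple with an end in $D$ and its centre in $\tau$ has its centre in $D$. So no link of $\Delta(\tau)$ leaves $D$. As $\tau$ is a tangle, $\tau=D$, which is complete. This is a contradiction.

Hence every node of $N$ meets an undirected edge of $G$, and so has no arrowhead in $G$. In particular, if $G$ has no undirected edges then $N=A=\emptyset$. This proves statement 2.

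Let $A'$ consist of $N$ and all nodes with a directed path to $N$ in $H$. We claim that no collider triple has its centre in $A'$. Otherwise choose a collider triple $(p,t_0,q)$ and a path $t_0\to\cdots\to t_r\in N$ in $H$ with $r$ as small as possible. Then $r\ge1$ and the path is chordless.

If $p$ and $q$ were both adjacent to $t_1$, then $p\to t_1\leftarrow q$ would be in $H$ and would give a smaller $r$. So we may assume that $(p,t_0,t_1)$ is a non-collider triple. In a MAG, a non-collider triple with one arrowhead at its centre has its other edge directed away from the centre. Applying this repeatedly gives $t_0\to\cdots\to t_r$ in $G$. This puts an arrowhead in $N$, a contradiction.

Finally, a complete component with at least two nodes is a tangle whose links are all of the first kind. Each of its nodes is thus the centre of a collider triple, and the component is disjoint from $A'$. It follows that $A'$ is a union of components, and it is closed under parents. Hence $A'=A$, and $H[A]$ contains no collider triple. □
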